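# A Scale-Factor Threshold and Iteration Lower Bounds for Jointly Optimized NeST-BO with the Squared Exponential Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

NeST-BO (Tang et al., 2025) selects evaluations by minimizing the posterior gradient variance plus $\widehat s$ times the posterior Hessian variance. Its guarantees hold for every $\widehat s>0$ but require batches of order $d^2$, whereas it is run with batches of size $d$. We prove lower bounds for this smaller batch size, assuming a fixed isotropic squared exponential kernel with length-scale $\ell$, a domain of polynomial diameter, noiseless data, and batches optimized jointly up to a tolerance. The acquisition has a sharp threshold at $\widehat s=\ell^2/2$. Above it, $T\le\sqrt d$ batches remove only $O(T\sqrt d\log^2 d)$ of the $d$ units of prior gradient variance. This holds with full data reuse, for any iterates that stay within a bounded number of length-scales. On a Gaussian process sample conditioned to have a deep, well-conditioned basin, NeST-BO therefore needs $\Omega(d^{3/2}/\log^2d)$ evaluations to halve its error, while gradient-only sampling needs $d+1$. Every fixed positive scale below the threshold also fails, on a deeper basin: it needs $\Omega(d^{1/4})$ iterations to reach an accuracy that gradient-only sampling reaches in three. On both basins, a sufficiently small, geometrically decaying scale gives linear convergence.

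## 1 INTRODUCTION

Local Bayesian optimization (BO) handles expensive high-dimensional objectives by learning derivatives at the current iterate from a Gaussian process (GP) surrogate. The gradient information (GI) acquisition minimizes the posterior variance of the gradient (Müller et al., 2021). NeST-BO adds the posterior variance of the Hessian, multiplied by a scale factor $\widehat s$, and then takes a Newton step (Tang et al., 2025).

Tang et al. prove that a noiseless batch of $d^2+d+1$ points can make both variances arbitrarily small, and they deduce local quadratic convergence. Their argument works for every $\widehat s>0$. Their experiments use batches of $d$ points and $\widehat s=1$. Since the method keeps all of its data, one might expect that the theory extends to these batches, at least with a linear rate that does not depend on $d$.

This work shows that no such rate holds for a fixed scale factor, except possibly at one critical value. The reason is that the acquisition rewards every Hessian entry, whether or not the step depends on it. Once the gradient is known in $m$ directions, about $m^2/2$ Hessian entries cost one evaluation each. Completing such a block is more rewarding than learning the rest of the gradient when $\widehat s>\ell^2/2$. Below this threshold, the same competition begins once the gradient is known approximately.

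For one batch this observation is elementary. The difficulty is to follow it through a run, because curvature measured at one iterate gives gradient information at the next. We prove a dimension-free inequality showing that, within a bounded region, this effect gains at most a polylogarithmic factor.

All results concern the isotropic squared exponential (SE) kernel with fixed hyperparameters and approximately optimal joint batches. The contributions are:

- A sharp threshold at $\widehat s=\ell^2/2$. Across it, the gradient variance removed by a noiseless batch of size $b\le d$, taken after evaluating the iterate, drops from $b$ to at most about $\sqrt{2b}$ (Theorem 1).
- A whole-run lower bound above the threshold. It allows any step rule within a bounded region, any initial data, and small noise (Theorem 2).
- Polynomial iteration lower bounds for every fixed $\widehat s>0$ other than $\ell^2/2$, with noiseless batches of size $d+1$, on well-specified instances with condition number at most $13/11$ (Theorem 3).

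## 2 RELATED WORK

**Theory of local BO.** Wu et al. (2023) show that $d+1$ noiseless points make the gradient variance arbitrarily small, and they derive convergence rates for GI sampling. Fan et al. (2024) analyze a confidence-bound variant. Von Rohr et al. (2026) sharpen the noisy rates and prove a $1/b$ lower bound on the SE gradient variance in fixed dimension. The closest work is Tang et al. (2025). From it and from Wu et al. we take the device of comparing an optimal batch with a finite-difference stencil. They use it to bound variances from above. We use it to show how little of a batch is left for the gradient. We know of no earlier lower bound on a run of NeST-BO.

**Oracle lower bounds.** Kerger (2026) and Dorn et al. (2026) bound the number of exact function values needed for convex minimization. Such bounds cannot detect the effect studied here. For condition number at most 2 and constant relative accuracy, the oracle complexity is $\Theta(d)$ (Dorn et al., 2026, Theorem 2.5). Our larger bounds measure a cost of the acquisition itself.

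**Analytic tools.** The orthonormal basis of the SE space and its lowering operators are classical (Bargmann, 1961; Steinwart et al., 2006). Our determinant argument is in the spirit of Carleman's (1921) resolvent estimate. Bounding a triangular matrix through its self-commutator goes back to Henrici (1962).

## 3 PRELIMINARIES

### 3.1 Problem Setup

We measure distances in length-scales and function values in prior standard deviations. The prior then has mean zero and kernel
$$k(x,x')=\exp(-\|x-x'\|^2/2).$$
Evaluations of $f$ on a domain $\mathcal X\subset\mathbb R^d$ have independent Gaussian noise of variance $\sigma^2\in[0,1]$. Given data $\mathcal D$, let $\mu_{\mathcal D}$ be the posterior mean, and define
$$\pi^g_{\mathcal D}(x)=\sum_i\operatorname{Var}(\partial_if(x)\mid\mathcal D),\qquad \pi^H_{\mathcal D}(x)=\sum_{i,j}\operatorname{Var}(\partial_{ij}f(x)\mid\mathcal D).$$
Without data, $\pi^g=d$.

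### 3.2 The NeST Acquisition

In these units, the acquisition of Tang et al. (2025, Algorithm 1) is, up to a positive factor,
$$\alpha(Z\mid x,\mathcal D)=\pi^g_{\mathcal D\cup Z}(x)+\frac\beta2\,\pi^H_{\mathcal D\cup Z}(x),\qquad \beta=\frac{2\widehat s}{\ell^2}.\tag{1}$$
GI is the case $\beta=0$. The default $\widehat s=1$ gives $\beta>1$ exactly when $\ell<\sqrt2$.

The infimum of (1) need not be attained. We call a batch of $b$ points **$\eta$-optimal** if its value is within $\eta$ of the infimum over all such batches in a search region. The search region may be any subset of $\mathcal X$ that contains a ball around $x$ of radius greater than $2\sigma^{1/3}$.

### 3.3 Runs

A run starts from an iterate $x_0$ and a dataset $\mathcal D_0$ of size $n_0$. At iteration $t$ it adds a batch selected at $x_t$, which gives $\mathcal D_{t+1}$. After $T$ iterations it has $n=n_0+Tb$ observations. The NeST-BO update with unit step size is
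$$x_{t+1}=x_t-\nabla^2\mu_{\mathcal D_{t+1}}(x_t)^{-1}\nabla\mu_{\mathcal D_{t+1}}(x_t).\tag{2}$$
The choice among $\eta$-optimal batches may use all previous observations and independent randomness.

## 4 LOWER BOUNDS FOR NEWTON-STEP TARGETING

### 4.1 A Threshold in the Scale Factor

We start with a single batch (see Appendix B for the proof).

**Theorem 1 (Threshold).** *Let $\sigma=0$, let $\mathcal D$ consist of the value at $x$, and let $Z$ be an $\eta$-optimal batch of size $b$ at $x$.*

1. *If $\beta<1$ and $b\le d$, then $\pi^g_{\mathcal D\cup Z}(x)\le d-b+\eta/(1-\beta)$.*
2. *If $\beta>1$, then $\pi^g_{\mathcal D\cup Z}(x)\ge d-\sqrt{2b}-1-\eta/(\beta-1)$.*

Above the threshold, an accurately optimized batch needs about $d^2/8$ points or more merely to halve the gradient variance. The batch size in Theorem 2 of Tang et al. is thus necessary up to a constant, even for this much weaker goal.

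### 4.2 Data Reuse over a Whole Run

The next result is deterministic and does not assume the update (2). Its proof is in Appendix C.

**Theorem 2 (Whole-run bound).** *Let $2\le b\le d^2/2$, and let $\mathcal X$ have diameter at most $L$. Consider $T\ge1$ batches, each $\eta$-optimal at an arbitrary iterate $x_t$ with a scale $\beta_t\ge\beta>1$. At every point $x$ within distance $R$ of $x_0,\dots,x_{T-1}$,*
$$\pi^g_{\mathcal D_T}(x)\ \ge\ d-C\left[n_0+T\Big(\sqrt b+\eta+b\sigma^{2/3}+d\sigma^2+\frac{nb}{d^2}\Big)\right]\log^2(n+L),$$
*where $C$ depends only on $R$ and $\beta$.*

**Reading the bound.** If $f$ is drawn from the GP, then $\mathbb E[\|\nabla f(x)\|^2\mid\mathcal D_T]\ge\pi^g_{\mathcal D_T}(x)$. The theorem therefore limits progress toward stationarity. Take $b=d$, polynomial $L$, $n_0,\eta\le\sqrt d$, and $\sigma\le d^{-3/4}$. Reducing this conditional expectation to $d/2$ then takes $\Omega(d^{3/2}/\log^2d)$ evaluations.

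**Sharpness.** For tolerances of order $\beta\sqrt b$, there are noiseless runs that remove $\Omega(\min\{d,T\sqrt b\})$ units of variance (Appendix B.1). The main term is therefore optimal for this class of runs, up to the logarithmic factor.

## 5 RESULTS FOR A WELL-CONDITIONED BASIN

### 5.1 Iteration Bounds

We now turn to the setting for which NeST-BO was designed, namely refinement near a nondegenerate minimizer. Let $\mathcal X$ contain the unit ball and have diameter at most $d$. Use $\mathcal X$ as the search region, and set $\sigma=0$, $b=d+1$ and $x_0=0$. Draw $f$ from the GP conditioned on the single observation
$$\mathcal D_0=\{(0,\,-\sqrt d/r)\}.$$
The surrogate is then exactly the true posterior. A smaller $r$ gives a deeper and better-conditioned basin.

**Theorem 3 (Local convergence and stalling).** *There are absolute constants $r_0,C>0$ with $Cr_0\le1/4$ such that the following holds for $0<r\le r_0$ and the update (2). In each case below, with probability $1-O(d^{-1/2})$, some ball contains all iterates and a local minimizer $x^\star$, and $\nabla^2f$ is positive definite on this ball with condition number at most $13/11$. On the same event, the relative error $E_t=\|x_t-x^\star\|/\|x_0-x^\star\|$ satisfies:*

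*(a) If $\beta_t\ge0$ and the tolerance $\eta_t$ are both at most $r^{2t+2}/d$, then $E_t\le(Cr)^t$ for all $t$.*

*(b) If $\beta>1$ is fixed and $\eta\le\sqrt d$, then $E_t\ge1/2$ for all $t\le c\sqrt d/\log^2d$.*

*(c) If $0<\beta<1$ is fixed, $\eta\le1$ and $r=d^{-1/8}$, then $E_t\ge c\,d^{-1/4}$ for all $t\le c\,d^{1/4}$.*

*In (b) and (c), the constant $c>0$ and the constant in the probability depend only on $\beta$.*

The proof is in Appendix D. Part (a) includes GI sampling. One GI iteration beats the error floor in (b), and for large $d$, three GI iterations beat the floor in (c). The instance and the Newton update are the same in each comparison, so the gap comes from the choice of samples.

### 5.2 Scope

**Greedy selection.** The experiments of Tang et al. select points one at a time. We do not prove that this rule meets the tolerances in Theorem 3. Theorem 2 applies to it, as to any rule, with $\eta$ equal to its actual suboptimality.

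**Hyperparameters and plug-in scales.** We do not treat refitted or anisotropic length-scales. The plug-in scale of Tang et al. can decrease during a run, so parts (b) and (c) do not cover it.

**Dimension.** Theorem 1 has explicit constants. Theorems 2 and 3 are informative for large $d$, and our constant in Theorem 2 is doubly exponential in $R^2$. These results do not contradict the theorems or the experiments of Tang et al.

## 6 CONCLUSIONS

The scale factor plays no role in the large-batch theory of NeST-BO, but it determines the behavior of batches of size about $d$. In our setting, every fixed positive scale other than $\ell^2/2$ costs a polynomial factor in $d$ on a well-conditioned instance, and a small decaying scale removes this cost. The critical scale, the behavior of greedy batches, and the dependence of Theorem 2 on $R$ remain open.

# Supplementary Material

## A GAUSSIAN PROCESS EXPRESSIONS

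### A.1 Notation Summary

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and write $k_x=k(\cdot,x)$. For each center $x$ and each orthonormal coordinate system, the functions
$$\phi^x_\nu(z)=\frac{(z-x)^\nu}{\sqrt{\nu!}}\,k_x(z),\qquad\nu\in\mathbb N_0^d,$$
form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Let $\Pi^x_m$ be the orthogonal projection onto the span of those with $|\nu|=m$. Define $\Pi^x_{\le m}$ and $\Pi^x_{\ge m}$ accordingly.

To include noise, we adjoin to $\mathcal H$ an orthonormal vector $\iota_j$ for each observation. The projections above vanish on these vectors. The observation at $z_j$ is represented by $o_j=k_{z_j}+\sigma\iota_j$.

Let $Q$ project onto the span of the observed $o_j$, and put $Q^\perp=I-Q$. A linear functional with representer $y$ has posterior variance $\|Q^\perp y\|^2$. For a run, $Q_t$ corresponds to $\mathcal D_t$. The increment $P_t=Q_{t+1}-Q_t$ is an orthogonal projection of rank at most $b$.

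### A.2 The Acquisition as a Trace

We drop the superscript $x$ and write $e_i$ for the standard basis of $\mathbb R^d$. The representers of $\partial_if(x)$, of $\partial_{ij}f(x)$ for $i\ne j$, and of $\partial_{ii}f(x)$ are $\phi_{e_i}$, $\phi_{e_i+e_j}$ and $\sqrt2\phi_{2e_i}-\phi_0$. Set
$$\psi=d^{-1/2}\sum_i\phi_{2e_i},\qquad \Pi_2^\circ=\Pi_2-\psi\psi^*,\qquad \tau=\sqrt2\,\psi-\sqrt d\,\phi_0 .$$
Expanding the squares in (1) gives
$$\alpha=\operatorname{tr}(Q^\perp\Pi_1)+\beta\operatorname{tr}(Q^\perp\Pi^\circ_2)+\tfrac\beta2\|Q^\perp\tau\|^2,\tag{A.1}$$
where the first term is $\pi^g$. For a batch with increment $P$, define its **weights** at $x$ by $w_m=\operatorname{tr}(P\Pi_m)$. They are nonnegative and sum to at most $b$.

### A.3 Changing the Center

**Lemma 1.** *If $\delta=\|x-x'\|$, $m\le2$ and $j\ge0$, then $\|\Pi^x_{m+j}\Pi^{x'}_m\|\le4(j+1)\delta^j/\sqrt{j!}$.*

*Proof.* Take $x=0$ and $x'=\delta e_1$. For $\nu=(p,\nu')$ with $|\nu|=m$,
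$$\phi^{x'}_\nu(z)=\frac{(z_1-\delta)^p}{\sqrt{p!}}e^{\delta z_1-\delta^2/2}\,\frac{(z')^{\nu'}}{\sqrt{\nu'!}}\,k_0(z).$$
Different $\nu$ have different $\nu'$, so their images under $\Pi^0_{m+j}$ are orthogonal. The coefficient of $z_1^{p+j}$ in $(z_1-\delta)^pe^{\delta z_1}$ is at most $\delta^j(1+\delta^2)^p/j!$ in absolute value. Each image therefore has norm at most
$$\binom{p+j}{p}^{1/2}(1+\delta^2)^2e^{-\delta^2/2}\,\frac{\delta^j}{\sqrt{j!}}\le\frac{4(j+1)\delta^j}{\sqrt{j!}}.\qquad\square$$

## B PROOF OF THE THRESHOLD AND STRUCTURE OF NEAR-OPTIMAL BATCHES

### B.1 Proof of Theorem 1

Fix orthonormal directions $u_1,\dots,u_m$ and $0<h\le1$. A **block stencil** consists of $x$, the points $x+hu_i$, and some of the points $x+h(u_i+u_j)$ with $i<j$.

Write $v_i=u_i^\top(z-x)$. The unit vectors $v_ik_x$ and $v_iv_jk_x$ lie in the ranges of $\Pi_1$ and $\Pi_2^\circ$, respectively. For each included pair, the function
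$$h^{-2}(e^{hv_i}-1)(e^{hv_j}-1)k_x$$
is a combination of the kernel sections at four stencil points. Its squared coefficients sum to $(e^{h^2}+1)^2/h^4\le14/h^4$. Its squared distance from $v_iv_jk_x$ is $((e^{h^2}-1)/h^2)^2-1\le2h^2$. Hence, after the stencil is observed,
$$\|Q^\perp(v_iv_jk_x)\|^2\le2h^2+14\sigma^2/h^4.\tag{B.1}$$
If $\sigma=0$, the same reasoning with $h^{-1}(e^{hv_i}-1)k_x$ gives $\|Q^\perp(v_ik_x)\|\to0$ as $h\to0$.

In Theorem 1, $\phi_0$ has already been observed. By (A.1), a batch then lowers $\alpha$ by
$$w_1+\beta w_2\le w_1+\beta(b-w_1).\tag{B.2}$$
The remaining gradient variance is $d-w_1$.

If $\beta<1$ and $b\le d$, the $b$ points $x+hu_i$ lower $\alpha$ by at least $b-o(1)$ as $h\to0$. Thus $(1-\beta)(b-w_1)\le\eta$, which is part 1.

If $\beta>1$, let $m$ be the least integer with $m(m+1)/2\ge b$, so that $m\le\sqrt{2b}+1$. Part 2 is trivial if $m>d$. Otherwise, a block stencil with $b-m$ pairs lowers $\alpha$ by at least $m+\beta(b-m)-o(1)$. Thus $(\beta-1)(w_1-m)\le\eta$, which is part 2. $\square$

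For the sharpness claim in Section 4.2, keep $x$ fixed and repeat the last stencil in mutually orthogonal subspaces. No batch lowers $\alpha$ by more than $\beta b$, so each repetition is $\beta m$-optimal for small $h$. Each removes $m-o(1)$ units of gradient variance, and there is room for $\lfloor d/m\rfloor$ repetitions.

### B.2 Arbitrary Previous Data

**Lemma 2.** *Let $w_1,w_2$ be the weights of an $\eta$-optimal batch at $x$, for any $\beta\ge0$ and any previous data. Let $P'$ be the increment of a competing batch that contains $x$. Then*
$$w_1+\beta w_2\ge\operatorname{tr}(P'\Pi_1)+\beta\operatorname{tr}(P'\Pi^\circ_2)-\beta(1+d\sigma^2)-\eta.\tag{B.3}$$
*If $2\le b\le d^2/2$ and there are at most $n$ previous observations, then*
$$w_1+\beta w_2\ge\beta(b-\Lambda)-\eta,\qquad\Lambda=\sqrt{2b}+3+16b\sigma^{2/3}+d\sigma^2+\frac{2nb}{d^2}.\tag{B.4}$$

*Proof.* If $o$ represents an observation at $x$, then $\|\tau+\sqrt d\,o\|^2=2+d\sigma^2$. After the competing batch, the last term of (A.1) is therefore at most $\beta(1+d\sigma^2)$. After the chosen batch it is nonnegative. Comparing the two acquisition values gives (B.3).

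For (B.4), let $m$ be the least integer with $m(m+1)/2\ge b-1$. Then $m\le d$ and $m\le\sqrt{2b}+1$. Use a block stencil with $b-1-m$ pairs and a uniformly random orthonormal frame.

The orthogonal group acts irreducibly on the range of $\Pi_2^\circ$, which is the space of traceless symmetric matrices and has dimension at least $d^2/2$. The projection $Q$ for the previous data thus satisfies
$$\mathbb E\|Q(v_iv_jk_x)\|^2=\frac{\operatorname{tr}(Q\Pi_2^\circ)}{\operatorname{tr}\Pi_2^\circ}\le\frac{2n}{d^2}.$$
Fix a frame for which the average over the included pairs obeys this bound. Take $h=\sigma^{1/3}$ in (B.1), or let $h\to0$ if $\sigma=0$. This gives
$$\operatorname{tr}(P'\Pi_2^\circ)\ge(b-1-m)\big(1-16\sigma^{2/3}-2n/d^2\big),$$
in the limit if $\sigma=0$. Substituting into (B.3) proves (B.4). $\square$

## C PROOF OF THE WHOLE-RUN BOUND

Above the threshold, Lemma 2 forces nearly all the weight of each batch into degree two at its own center. The next lemma shows that such batches reveal little about the gradient at any nearby point.

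**Lemma 3.** *Consider any $T\ge1$ batches and centers $x_t$ in a domain of diameter at most $L$, with $n\ge2$ observations in total. Put*
$$D=n_0+\sum_{t<T}\Big(1+\operatorname{tr}\big(P_t(I-\Pi_2^{x_t})\big)\Big).$$
*If $\|x-x_t\|\le R$ for all $t<T$, then $\operatorname{tr}(Q_T\Pi^x_1)\le C_R\,D\log^2(n+L)$.*

*Proof.* We construct triangular maps that nearly annihilate the gradient at $x$, and we then compare their determinants with their Hilbert–Schmidt norms. Throughout, $C_R$ denotes a constant that depends only on $R$.

Translate so that $x=0$, and discard repeated noiseless observations. Let $y_1,\dots,y_N$ be the Gram–Schmidt basis of the $o_j$ in chronological order, and let $\mathcal V$ be its span. For $j$ in batch $t$, write
$$y_j=q_j+\rho_j,\qquad q_j=\Pi_2^{x_t}y_j.$$
For the initial data, use the center $0$ and set $q_j=0$. Then $\sum_j\|\rho_j\|^2\le D$.

Let $Gy$ be the gradient at $0$ of the $\mathcal H$-component of $y$, so that $G^*G=\Pi_1^0$. We must bound
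$$K=\sum_j\|Gy_j\|^2.$$

**Step (i): operators that preserve the data.** On finite sums of polynomials times kernel sections, and on the noise vectors, define
$$(a_t\varphi)(z)=x_t^\top\nabla\varphi(z)+x_t^\top(z-x_t)\varphi(z),\qquad a_t\iota_j=x_t^\top(z_j-x_t)\,\iota_j.$$
Then $a_to_j=x_t^\top(z_j-x_t)\,o_j$. So $a_t$ preserves $\mathcal V$, and its matrix $A$ in the basis $(y_j)$ is upper triangular. The diagonal entries are real and at most $RL$ in absolute value.

Choose the first coordinate axis along $x_t$. Direct differentiation gives
$$a_t\phi_\nu^{x_t}=\|x_t\|\sqrt{\nu_1}\,\phi^{x_t}_{\nu-e_1},\qquad a_t\phi^0_\nu=\|x_t\|\sqrt{\nu_1}\,\phi^0_{\nu-e_1}-\|x_t\|^2\phi_\nu^0.\tag{C.1}$$
The first identity, together with the self-adjointness of $a_t$ on the noise vectors, implies $\|a_t^*y\|^2\le\|a_ty\|^2+R^2\|y\|^2$. Summing this over $y_1,\dots,y_l$ gives
$$\sum_{i\le l}\sum_{j\le N}A_{ij}^2\le\sum_{i,j\le l}A_{ij}^2+lR^2.$$
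Hence $\sum_{j>l}A_{lj}^2\le lR^2$ for every $l$, and
$$\|a_t|_{\mathcal V}\|\le\Xi:=R(L+n).\tag{C.2}$$

**Step (ii): discounting high degrees.** The bound (C.2) is too large to use directly, so we introduce a weight through which it enters only logarithmically. By Lemma 1, there is an integer $2\le M\le C_R\log n$ such that $\Pi=\Pi^0_{\le M}$ satisfies $\|(I-\Pi)\Pi_2^{x_t}\|^2\le1/n$ for all $t$. It follows that
$$\sum_j\|(I-\Pi)y_j\|^2\le2+2D\le4D.\tag{C.3}$$
Set $\epsilon=1/(n(1+\Xi)^4)$ and
$$\|y\|_*^2=\|\Pi y\|^2+\epsilon\|(I-\Pi)y\|^2.$$
Let $B\preceq I$ be the matrix of this quadratic form on $\mathcal V$. Its eigenvalues have the form $1-(1-\epsilon)\theta_i\ge\epsilon^{\theta_i}$, where $\theta_i\in[0,1]$ and $\sum_i\theta_i\le4D$ by (C.3). Thus
$$\log\det B\ge-4D\log(1/\epsilon).\tag{C.4}$$
The second identity in (C.1) also gives
$$\|\Pi a_t\|^2\le C_RM,\qquad\|\Pi a_t^2\|^2\le C_RM^2,\qquad\|Ga_t\|+\|Ga_t^2\|\le C_R.\tag{C.5}$$

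**Step (iii): the degree-two parts.** For $j$ in batch $t$, abbreviate $a=a_t$. There is a symmetric matrix $W_j$ with
$$q_j=\tfrac12(z-x_t)^\top W_j(z-x_t)\,k_{x_t}.$$
Put $u_j=W_jx_t$, $\kappa_j=x_t^\top W_jx_t$ and $\omega=e^{-\|x_t\|^2/2}$. Then $aq_j=u_j^\top(z-x_t)k_{x_t}$ has norm $\|u_j\|$, and $a^2q_j=\kappa_jk_{x_t}$ has norm $|\kappa_j|$. Differentiating at $0$ gives
$$Gq_j=\omega(-u_j+\tfrac12\kappa_jx_t),\qquad Gaq_j=\omega(u_j-\kappa_jx_t),\qquad Ga^2q_j=\omega\kappa_jx_t.\tag{C.6}$$
Let $\chi(\lambda)=1+\lambda+\lambda^2/2$. By (C.6), $G\chi(a)q_j=0$. By (C.5), therefore,
$$\sum_j\|G\chi(a)y_j\|^2=\sum_j\|G\chi(a)\rho_j\|^2\le C_RD.\tag{C.7}$$

Next, $\kappa_j=\langle y_j,(x_t^\top(z-x_t))^2k_{x_t}\rangle$. Bessel's inequality within each batch gives $\sum_j\kappa_j^2\le2R^4T\le C_RD$. Solving the first identity in (C.6) for $u_j$ then gives
$$\sum_j\|u_j\|^2\le3e^{R^2}K+C_RD.$$
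By (C.2), (C.5) and the choice of $\epsilon$,
$$\|ay_j\|_*^2+\|a^2y_j\|_*^2\le2\|u_j\|^2+2\kappa_j^2+C_RM^2\|\rho_j\|^2+2/n.$$
Summing over $j$,
$$\sum_j\big(\|ay_j\|_*^2+\|a^2y_j\|_*^2\big)\le6e^{R^2}K+C_RM^2D.\tag{C.8}$$

**Step (iv): determinants.** Complexify $\mathcal V$ and restrict $G$ to it. For each fourth root of unity $\zeta$, define
$$U_\zeta y_j=\chi(\zeta a_t)y_j\qquad(j\text{ in batch }t).$$
Each $U_\zeta$ is upper triangular, with diagonal entries $\chi(\zeta\lambda_j)$ for real numbers $\lambda_j$. Since
$$\prod_\zeta\chi(\zeta\lambda)=(1+\lambda^4/4)^2\ge1,$$
we have $\prod_\zeta|\det U_\zeta|\ge1$.

Fix $\gamma>0$. Put $B_1=B+\gamma G^*G$, and put $B_\zeta=B$ for $\zeta\ne1$. Apply the inequality $\log\det X\le\operatorname{tr}X-N$ to $X=U_\zeta^*B_\zeta U_\zeta$, and sum over $\zeta$. The cross terms cancel, because
$$\sum_\zeta\|U_\zeta y_j\|_*^2=4\|y_j\|_*^2+4\|ay_j\|_*^2+\|a^2y_j\|_*^2.$$
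Using $\|y_j\|_*\le1$, (C.7) and (C.8), we obtain
$$\log\det B_1+3\log\det B\le24e^{R^2}K+C_R(\gamma+M^2)D.$$
On the other hand, $B\preceq I$, and the eigenvalues of $G^*G$ lie in $[0,1]$ and sum to $K$. Hence
$$\log\det B_1\ge\log\det B+\log\det(I+\gamma G^*G)\ge\log\det B+K\log(1+\gamma).$$
Choose $\gamma$ so that $\log(1+\gamma)=24e^{R^2}+1$. With (C.4), this yields
$$K\le C_R\big(M^2+\log(1/\epsilon)\big)D\le C_RD\log^2(n+L).\qquad\square$$

*Proof of Theorem 2.* Since $w_1\le b-w_2$, inequality (B.4) gives $(\beta_t-1)(b-w_2)\le\beta_t\Lambda+\eta$ for batch $t$. Therefore
$$\operatorname{tr}\big(P_t(I-\Pi_2^{x_t})\big)\le b-w_2\le\frac{\beta\Lambda+\eta}{\beta-1}.$$
Apply Lemma 3 and use $\pi^g_{\mathcal D_T}(x)=d-\operatorname{tr}(Q_T\Pi_1^x)$. $\square$

## D PROOFS FOR THE WELL-CONDITIONED BASIN

We may assume that $d$ is large. Write $\pi_t=\pi^g_{\mathcal D_t}$, and normalize
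$$F=\frac r{\sqrt d}\,f,\qquad F_t=\frac r{\sqrt d}\,\mu_{\mathcal D_t}.$$
Let $\mathcal F_t$ be generated by $\mathcal D_t$ and the algorithm's randomness. The GP posterior formulas remain valid given $\mathcal F_t$, since each batch depends on $f$ only through earlier observations.

### D.1 Regularity of the Basin

**Lemma 4.** *There is an absolute constant $C_0$ such that, for $r\le1/(24C_0)$, the following hold with probability $1-O(1/d)$. Here $\mathcal B$ is the ball of radius $4C_0r$ around $0$.*

1. *On $\mathcal B$, the Hessians of $F$ and of every $F_t$ are within $2C_0r\le1/12$ of $I$.*
2. *$0.9d\le\|\nabla f(0)\|^2\le1.1d$, and $F$ has a local minimizer $x^\star$ in the interior of $\mathcal B$.*
3. *Every $x_t$ lies in $\mathcal B$, and $\|x_t+\nabla F_t(0)\|=O(r^2)$ for $t\ge1$.*

*Proof.* Write $f=-(\sqrt d/r)k_0+\tilde f$, where $\tilde f$ is the GP conditioned to vanish at $0$. Define the seminorm
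$$\mathcal N(\varphi)=\|\nabla\varphi(0)\|+\sup_{\|x\|\le1}\|\nabla^2\varphi(x)\|.$$
All derivatives of $\tilde f$ of order at most three along unit vectors have variance at most 15. The process $\partial_v^2\tilde f(x)$, indexed by $\|x\|\le1$ and $\|v\|=1$, therefore has covering numbers at most $(C/\varepsilon)^{2d}$ in its canonical metric. Dudley's entropy bound gives $\mathbb E\mathcal N(\tilde f)=O(\sqrt d)$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\mathcal N(\tilde f)=O(1)$ (see Boucheron et al., 2013).

By Jensen's inequality, $\mathcal N(\mathbb E[\tilde f\mid\mathcal F_t])\le\mathbb E[\mathcal N(\tilde f)\mid\mathcal F_t]$. Chebyshev's inequality and Doob's maximal inequality now show that, with probability $1-O(1/d)$, the function $\tilde f$ and all its posterior means have seminorm at most $C_0\sqrt d$. Since $\|\nabla^2(-k_0)(x)-I\|\le\frac32\|x\|^2$, part 1 follows. We also get $\|\nabla F(0)\|,\|\nabla F_t(0)\|\le C_0r$.

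The variable $\|\nabla f(0)\|^2$ has law $\chi^2_d$, and $x^\top\nabla F(x)>0$ on the boundary of $\mathcal B$. This gives part 2.

Suppose that $x_t\in\mathcal B$. Put $\widehat H=\nabla^2F_{t+1}(x_t)$, and let $\bar H$ be the average of $\nabla^2F_{t+1}$ over the segment $[0,x_t]$. Then
$$x_{t+1}=\widehat H^{-1}\big((\widehat H-\bar H)x_t-\nabla F_{t+1}(0)\big).$$
This vector has norm at most $\frac{12}{11}(\frac46+1)C_0r<4C_0r$, and it differs from $-\nabla F_{t+1}(0)$ by $O(r^2)$. Induction gives part 3. $\square$

On the event of Lemma 4,
$$E_t\ge\frac{11}{13}\,\frac{\|\nabla f(x_t)\|}{\sqrt{1.1d}}.\tag{D.1}$$
Given $\mathcal F_t$, the vector $Y=\nabla f(x_t)$ is Gaussian with a covariance $\Gamma\preceq I$ of trace $\pi_t(x_t)$. Thus $\mathbb E[e^{-\|Y\|^2/2}\mid\mathcal F_t]\le\det(I+\Gamma)^{-1/2}\le2^{-\operatorname{tr}\Gamma/2}$. Markov's inequality gives
$$\mathbb P\big(\|\nabla f(x_t)\|^2\le\tfrac12\pi_t(x_t)\ \big|\ \mathcal F_t\big)\le e^{-\pi_t(x_t)/11}.\tag{D.2}$$

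### D.2 Proof of Theorem 3(a)

Apply (B.3) to the competing batch consisting of $x_t$ and the points $x_t+he_i$, and let $h\to0$. This gives
$$\pi_{t+1}(x_t)\le\beta_t(d+2)+\eta_t\le3r^{2t+2}.$$
By Markov's inequality and a union bound, with probability $1-O(1/d)$,
$$\|\nabla F_{t+1}(x_t)-\nabla F(x_t)\|\le2^tr^{t+2}\qquad\text{for all }t.$$
Write $\nabla F(x_t)$ as an averaged Hessian times $x_t-x^\star$. Lemma 4 then gives
$$\|x_{t+1}-x^\star\|\le5C_0r\|x_t-x^\star\|+2^{t+1}r^{t+2}.$$
Since $\|x_0-x^\star\|\ge r/2$, induction yields $E_t\le(Cr)^t$ with $C=5C_0+4$. We take $r_0=\min\{1/(24C_0),1/(4C)\}$. $\square$

### D.3 Proof of Theorem 3(b)

On the event of Lemma 4, Theorem 2 applies with $R=1$, $L=d$ and $n_0=1$. For a small enough $c$, it gives $\pi_t(x_t)\ge0.9d$ whenever $t\le c\sqrt d/\log^2d$. By (D.2) and a union bound, $\|\nabla f(x_t)\|^2\ge0.45d$ for all these $t$, except with exponentially small probability. Then (D.1) gives $E_t\ge\frac{11}{13}\sqrt{0.45/1.1}>\frac12$. $\square$

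### D.4 Proof of Theorem 3(c)

We show that the first batch learns the gradient at $0$, and that later batches avoid the third derivatives needed to extrapolate this gradient to $x_t$. Constants may depend on $\beta$. We consider $t\le d^{1/4}$ and repeatedly use $dr^4=\sqrt d$.

**Step (i): the first batch.** Compare it with a batch containing the $d$ points $he_i$, and let $h\to0$. By (B.2), $(1-\beta)(d-w_1)\le\beta+\eta\le2$. Since $\operatorname{tr}Q_1\le d+2$, it follows that
$$\pi_1(0)=O(1),\qquad\operatorname{tr}\big(Q_1(I-\Pi_1^0)\big)=O(1).\tag{D.3}$$
By Markov's inequality and a union bound, $\|\nabla F_t(0)-\nabla F(0)\|\le r^2$ for all $1\le t\le d^{1/4}$, with probability $1-O(d^{-1/2})$. We work on the intersection of this event with that of Lemma 4. There,
$$r/2\le\|x_t\|\le2r,\qquad\|x_s-x_t\|=O(r^2)\qquad(s,t\ge1).\tag{D.4}$$

**Step (ii): an expansion along the line through $0$.** Fix $x=x_t$ with $t\ge1$, and put $\varrho=\|x\|$ and $v=x/\varrho$. Let $u_1,\dots,u_{d-1}$ be an orthonormal basis of $v^\perp$. The representer of $e^{\theta^2/2}\partial_{u_i}f(x+\theta v)$ is
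$$\mathsf m_i(\theta)=u_i^\top(z-x)\,e^{\theta v^\top(z-x)}k_x=\mathsf g_i+\theta\,\mathsf h_i+\mathsf r_i(\theta).\tag{D.5}$$
The $\mathsf g_i$ are orthonormal in the range of $\Pi^x_1$, and the $\mathsf h_i$ are orthonormal in the range of $\Pi_2^\circ$ at $x$. The $\mathsf r_i(\theta)$ are mutually orthogonal in the range of $\Pi^x_{\ge3}$. For $|\theta|\le1$,
$$\|\mathsf r_i(\theta)\|^2=e^{\theta^2}-1-\theta^2\in[\theta^4/2,\theta^4],\qquad\|\mathsf r_i(\theta)-\mathsf r_i(-\theta)\|^2\le\theta^6.$$
The choice $\theta=-\varrho$ corresponds to the point $0$, so (D.3) gives
$$\sum_i\|Q_1^\perp\mathsf m_i(-\varrho)\|^2=O(1).\tag{D.6}$$

**Step (iii): the second batch.** Take $x=x_1$. Use the competing batch $\{x_1,\,2x_1\}\cup\{2x_1+hu_i\}_{i<d}$, and let $h\to0$. In the limit, it determines every $\mathsf m_i(\varrho)$. Taking the sum and difference of (D.5) at $\theta=\pm\varrho$, and using (D.6), shows that the total remaining variance of all the $\mathsf g_i$ and $\mathsf h_i$ is
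$$O(\varrho^{-2}+d\varrho^4)=O(\sqrt d).$$
Put $p=\pi_1(x_1)$. Before this batch,
$$\sum_i\|Q_1\mathsf h_i\|^2\le\operatorname{tr}Q_1-\operatorname{tr}(Q_1\Pi_1^{x_1})\le p+2.$$
By (B.3), the chosen batch therefore satisfies
$$w_1+\beta w_2\ge p+\beta(b-p)-O(\sqrt d).$$
Substitute $w_2\le b-w_1-\operatorname{tr}(P_1\Pi_{\ge3}^{x_1})$ and $p-w_1=\pi_2(x_1)$ to obtain
$$(1-\beta)\,\pi_2(x_1)+\beta\operatorname{tr}(P_1\Pi^{x_1}_{\ge3})=O(\sqrt d).\tag{D.7}$$

**Step (iv): later batches.** For any unit vector $u$, the prior satisfies $\sum_i\operatorname{Var}(\partial_u\partial_if)=d+2$. Hence $\sqrt{\pi_2(\cdot)}$ is $\sqrt{d+2}$-Lipschitz. For a batch $s\ge2$, (D.4) and (D.7) now give
$$w_1\le\pi_2(x_s)=O(\sqrt d).$$
Since $\Lambda=O(\sqrt d)$, inequality (B.4) gives $\operatorname{tr}(P_s\Pi^{x_s}_{\ge3})\le b-w_2=O(\sqrt d)$.

We move these bounds to the center $x=x_t$. By Lemma 1 and (D.4),
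$$\|\Pi^x_{\ge3}\Pi^{x_s}_{\le2}\|=O(r^2)\quad(s\ge1),\qquad\|\Pi^x_{\ge3}\Pi_1^0\|=O(r^2).$$
Consequently, for $1\le s<t$,
$$\operatorname{tr}(P_s\Pi_{\ge3}^x)\le2\operatorname{tr}(P_s\Pi_{\ge3}^{x_s})+O(dr^4)=O(\sqrt d).$$
In the same way, (D.3) gives $\operatorname{tr}(Q_1\Pi^x_{\ge3})=O(\sqrt d)$. Summing,
$$S:=\operatorname{tr}(Q_t\Pi^x_{\ge3})=O(t\sqrt d).\tag{D.8}$$

**Step (v): the remaining gradient variance.** Keep $x=x_t$, and take $\theta=-\varrho$ in (D.5). Stack the $d-1$ components into vectors $\mathsf m,\mathsf g,\mathsf h,\mathsf r$, on which $Q=Q_t$ acts componentwise. Put $\kappa=\|\mathsf r_i\|\ge\varrho^2/\sqrt2$. Then
$$\|\mathsf h\|^2=d-1,\qquad\|\mathsf r\|^2=(d-1)\kappa^2,\qquad\|Q\mathsf r\|^2\le\kappa^2S.$$
Since $\mathsf g=\mathsf m+\varrho\mathsf h-\mathsf r$ and $\mathsf h\perp\mathsf r$,
$$\langle Q^\perp\mathsf g,\mathsf r\rangle=\langle Q^\perp\mathsf m,\mathsf r\rangle-\varrho\langle\mathsf h,Q\mathsf r\rangle-\|Q^\perp\mathsf r\|^2.$$
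The Cauchy–Schwarz inequality and (D.6) give
$$\sqrt{\pi_t(x_t)}\ge\|Q^\perp\mathsf g\|\ge\frac{\kappa(d-1-S)}{\sqrt{d-1}}-\varrho\sqrt S-O(1).$$
For $t\le c\,d^{1/4}$, (D.8) gives $S=O(c\,d^{3/4})$. The first term on the right is then $\Omega(d^{1/4})$, and the second is $O(\sqrt c\,d^{1/4})$. For a small enough $c$, we conclude that $\pi_t(x_t)=\Omega(\sqrt d)$.

By (D.2) and a union bound, $\|\nabla f(x_t)\|=\Omega(d^{1/4})$ for all these $t$, except with probability $e^{-\Omega(\sqrt d)}$. Finally, (D.1) gives $E_t=\Omega(d^{-1/4})$, which proves the claim after decreasing $c$. $\square$
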